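\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\arccot}{arccot}

\begin{document}

\title{Limits of Adaptive Polling for Supermajority Sentiment Detection\\ in Ferromagnetic Networks with External Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well a pollster can detect the supermajority sentiment of an Ising network when it knows the network and chooses each respondent after hearing the earlier answers. On every ferromagnetic network with external influence $h>0$, a poll of $k$ questions carries at most $8k$ units of Fisher information about $\log h$, whatever the size, degrees and connection strengths. Now fix $h\in(0,1]$, a threshold $S$ and a fraction $\delta\le h(1-S)$, and put $\kappa=\delta/(h^2(1-S))$. If the two outcomes are asymptotically equally likely, every poll of $\delta n$ questions among $n$ members has asymptotic error at least $\frac1\pi\arccot(20\sqrt\kappa)$. With noiseless answers and $h\le S$, a union of cliques achieves error at most $\frac1\pi\arccot(S\sqrt\kappa/7)$. The lower bounds rest on a correlation inequality that controls the exploration of a random cluster.
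\end{abstract}

\section{Introduction}
\label{sec:intro}

A polling firm can question only part of a population. If it knows the social ties, it may hope to save effort by questioning influential members, or by following up each dissenting answer among the respondent's neighbors. We determine how large this saving can be in the Ising model of sentiments with an external influence.

Tong and Negi \cite{TN17}, extending their study of majority detection \cite{TN16}, considered deciding from noisy measurements whether the average sentiment exceeds a threshold $S$. When the average has Gaussian fluctuations of order $n^{-1/2}$ centered at $S$, they expressed the limiting error of a counting detector as an arccotangent. Their Corollary~1 bounds the error from above when each member is polled independently with probability $\delta$. They give no lower bound for other polling designs or other detectors. This leaves three questions:
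\begin{itemize}
\item How much information can a well-chosen question provide?
\item What fraction of the members must be polled, on the most favorable network, to call a close outcome?
\item If the influence is unknown, can a network make the error fall faster than $1/\sqrt k$ in the number $k$ of questions?
\end{itemize}

We answer them for ferromagnetic networks under a positive influence $h$. The information about $\log h$ per question is at most an absolute constant (Theorem~\ref{thm:info}). For fixed $h$, a poll of $o(n)$ members is therefore no better than a guess (Theorem~\ref{thm:finite}). For a fixed threshold $S\in(0,1)$, a fixed noise level and small $h$, the fraction needed to gain a small constant advantage on the most favorable network is of order $h^2$ (Theorem~\ref{thm:arccot} and Proposition~\ref{prop:cliques}). When $h$ is unknown and the threshold is crossed at an influence much larger than $n^{-1/2}$, no network improves on the order $1/\sqrt k$ of the averaged error on the Empty graph (Theorem~\ref{thm:unknown}).

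For independent sentiments, Theorem~\ref{thm:info} is essentially the decision tree argument of O'Donnell and Servedio \cite{OS}. For dependent spins, the closest work we know is that of Galicza and Pete \cite{GP}. They bound the variance explained by a sparse set of spins chosen \emph{in advance}, under mixing assumptions or in terms of cluster sizes. The inequality of Ding, Song and Sun \cite{DSS} controls covariances after any answers, but it does so through the zero-field susceptibility, which can be of order $n$. Our bound allows adaptivity and needs no assumption on mixing, degrees or temperature.

The difficulty is that a negative answer acts as an opposing field, after which the inequalities for positive fields no longer apply. We restore positivity by revealing the respondent's whole cluster in the Edwards--Sokal coupling \cite{ES}, and prove that this gives away only a bounded amount of information. Cluster exploration is a familiar tool. It is combined with decision trees in \cite{DRT}, and related graphical representations give degree-free bounds in a positive field in \cite{CZ}. The additional ingredients here are Lemma~\ref{lem:corr}(b) and its use in Lemma~\ref{lem:step}.

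Section~\ref{sec:model} defines adaptive polls. Section~\ref{sec:error} proves the lower bounds. Section~\ref{sec:examples} tests their sharpness on examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{System Model}
\label{sec:model}

The sentiments $X=(X_1,\dots,X_n)\in\{-1,1\}^n$ have the law
\begin{equation}
\label{eq:prior}
\Pb(X=x)=\frac1Z\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i h_ix_i\Big).
\end{equation}
We call this a \emph{positive model} if all couplings $J_{ij}$ and all fields $h_i$ are nonnegative. Its edges are the pairs with $J_{ij}>0$. The homogeneous and Curie--Weiss priors of \cite{TN17} with $h>0$ are positive models. A negative influence is handled by reversing all sentiments and the threshold.

We write $\E$ and $\V$ for mean and variance, $\mu_i=\E X_i$, and $M=\sum_iX_i$. The standard normal tail probability is $Q$. For a standard normal $\zeta$ and $c\ge0$, rotation invariance in the plane gives
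\begin{equation}
\label{eq:arccot}
\E\, Q(c|\zeta|)=\tfrac1\pi\arccot c .
\end{equation}

We use three known results.
\begin{itemize}
\item \emph{Griffiths' inequalities} \cite[Ch.~3]{FV}. In a positive model, products of sentiments have nonnegative means and nonnegative covariances. Consequently, deleting members does not increase the mean of a remaining member, and
\begin{equation}
\label{eq:varlow}
\V[M]\ge\sum_i(1-\mu_i^2)\ge\sum_i(1-\mu_i).
\end{equation}
\item \emph{The Lee--Yang theorem} \cite{LY}. With nonnegative couplings, $Z\ne0$ whenever all fields are complex numbers with positive real part.
\item \emph{The Michelen--Sahasrabudhe theorem} \cite[Thm.~1.2]{MS}. Let a random variable in $\{0,\dots,n\}$, $n\ge2$, have standard deviation $\sigma>0$. Suppose all roots of its probability generating function are at distance at least $d\in(0,1)$ from $1$. Then its standardized distribution function differs from the standard normal one by $O(\log n/(d\sigma))$, uniformly and with an absolute constant.
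\end{itemize}

\subsection{Adaptive Polling}

Given $S\in(-1,1)$, the supermajority sentiment is $m=1$ if $M>nS$, and $m=-1$ otherwise. A sequence of models is a \emph{toss-up} if $\Pb(m=1)\to1/2$ as $n\to\infty$.

A \emph{poll} has a random seed independent of $X$. At each step it uses the seed and the earlier answers either to stop or to question a member. The answer is that member's sentiment, reversed with probability $p\in[0,1/2)$ independently of everything else. We put
\[
r=1-2p .
\]
A member may be questioned repeatedly. The number $K$ of questions is a bounded random variable, and the transcript $T$ consists of the seed and the answers. The partial observations of \cite{TN17} are a poll with $\E K=\delta n$.

A detector is any function $\hat m$ of $T$, and its error probability is $P_e=\Pb(\hat m\ne m)$. Except in Theorem~\ref{thm:unknown}, the poll and the detector may depend on all parameters of the model.

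\section{Error Performance of Adaptive Polling}
\label{sec:error}

Our first lemma compares the effect of an edge on the whole network with its effect on one endpoint. Part (a) is a known consequence of the GHS inequality \cite{GHS}. The proof expands two independent copies of the model around a cluster, in the spirit of the random current arguments of \cite{ABF}.

\begin{lemma}
\label{lem:corr}
Consider a positive model with fields $g_k$, and let $G=\sum_kg_kX_k$. Then
\begin{enumerate}
\item[(a)] $\Cov(X_j,G)\le\mu_j$ for every $j$;
\item[(b)] $(1-\mu_i)\Cov(X_iX_j,G)\le\Cov(X_iX_j,X_i)$ for all $i\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X'$ be an independent copy of $X$, and let $G'=\sum_k g_kX'_k$. In the joint weight of $(x,x')$, the edge $\{k,l\}$ contributes
\[
e^{J_{kl}(x_kx_l+x'_kx'_l)}=1+\mathbf 1\{x_kx'_k=x_lx'_l\}\big(e^{2J_{kl}x_kx_l}-1\big).
\]
Expand the product over edges as a sum over edge sets $F$, and group the terms by the vertex set $U$ of the component of $j$ in $F$. A nonzero term has $x'=x$ throughout $U$ or $x'=-x$ throughout $U$. The edges with both ends outside $U$ sum back to their original weights.

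For $s\in\{-1,1\}^U$ put
\[
G_U(s)=\sum_{k\in U}g_ks_k,\qquad
\nu_U(s)=\frac{Z_U^2}{Z^2}\sum_F\prod_{\{k,l\}\in F}\big(e^{2J_{kl}s_ks_l}-1\big).
\]
Here $F$ ranges over the edge sets within $U$ that connect $U$, and $Z_U$ is the partition function with $U$ deleted. Let $\xi,\xi'$ be independent samples of the model with $U$ deleted. For every function $f$ we obtain
\begin{equation}
\label{eq:expand}
\E f(X,X')=\sum_{U\ni j}\sum_s\nu_U(s)\Big(e^{2G_U(s)}\,\E f\big((s,\xi),(s,\xi')\big)+\E f\big((s,\xi),(-s,\xi')\big)\Big).
\end{equation}

Since $e^{2Js_ks_l}-1=(\cosh 2J-1)+s_ks_l\sinh 2J$, the function $\nu_U$ is a polynomial with nonnegative coefficients, and $\nu_U(-s)=\nu_U(s)$. Define
\[
a_U=\sum_s\nu_U(s)\,s_j\sinh(2G_U(s)),\qquad b_U=\sum_s\nu_U(s)\,s_j\,2G_U(s).
\]
Every monomial has a nonnegative sum over $s$, and $\sinh y-y$ has nonnegative Taylor coefficients. Hence $0\le b_U\le a_U$. By symmetry, $\sum_s\nu_U(s)s_j=0$ and $\sum_s\nu_U(s)s_je^{2G_U(s)}=a_U$.

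Applying \eqref{eq:expand} to $X_j$ and to $X_j(G-G')$ gives $\mu_j=\sum_Ua_U$ and $\Cov(X_j,G)=\sum_Ub_U$. This proves (a).

For (b), apply \eqref{eq:expand} to
\[
(X_iX_j-X_i'X_j')X_i\qquad\text{and}\qquad\tfrac12(X_iX_j-X'_iX'_j)(G-G').
\]
Both vanish in every term with $i\in U$. For $i\notin U$, let $\mu_U=\E\xi_i$ and $c_U=\Cov(\xi_i,\sum_{k\notin U}g_k\xi_k)$. We get
\begin{align*}
\Cov(X_iX_j,X_i)&=\sum_{U\ni j,\;U\not\ni i}a_U(1-\mu_U^2),\\
\Cov(X_iX_j,G)&=\sum_{U\ni j,\;U\not\ni i}(a_Uc_U+b_U\mu_U).
\end{align*}
Part (a) gives $c_U\le\mu_U$, and Griffiths' inequalities give $0\le\mu_U\le\mu_i$. Therefore
\[
(1-\mu_i)(a_Uc_U+b_U\mu_U)\le(1-\mu_U)\,2\mu_Ua_U\le a_U(1-\mu_U^2).
\]
Summing over $U$ proves (b).
\end{proof}

Next we recall the coupling of \cite{ES}. Given $X$, each edge $\{k,l\}$ with $X_k=X_l$ is \emph{open} independently with probability $1-e^{-2J_{kl}}$, and all other edges are \emph{closed}. With fields $g_k$, the joint weight is proportional to
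\begin{equation}
\label{eq:ES}
e^{\sum_kg_kx_k}\prod_{\text{closed}}e^{-2J_{kl}}\prod_{\text{open}}(1-e^{-2J_{kl}})\mathbf 1\{x_k=x_l\}.
\end{equation}
The \emph{cluster} $C$ of member $i$ is the set of members joined to $i$ by open paths. To \emph{expose} $i$ is to reveal $X_i$ and, if $X_i=-1$, to reveal $C$ as well.

After an exposure, the unrevealed members again follow a positive model. If $X_i=1$, member $i$ is deleted and each $g_k$ grows by $J_{ik}$. If $X_i=-1$, then by \eqref{eq:ES} the set $C$ is deleted and the other fields are unchanged.

\begin{lemma}
\label{lem:step}
In a positive model with fields $g_k$, let $O$ be the outcome of exposing member $i$. Let $L=\sum_kw_kX_k$ with $0\le w_k\le g_k$, and write $g(C)=\sum_{k\in C}g_k$. Then
\[
\V\big[\E[L\mid O]\big]\le8,\qquad \E\big[g(C)^a\,\mathbf 1\{X_i=-1\}\big]\le\tfrac14\quad(a=1,2).
\]
\end{lemma}

\begin{proof}
We explore $C$ while keeping all sentiments hidden. Start from $\{i\}$. At each step, examine the first unexamined edge, in a fixed order, that has exactly one endpoint in the current set. If it is open, add its other endpoint to the set. Stop when no such edge remains.

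Let $\cF_t$ be the information after $t$ steps. By \eqref{eq:ES}, the law of $X$ given $\cF_t$ is a positive model in which the edges found closed are deleted and the current set is merged into one member. Fields, weights and parallel couplings add under merging. Define the martingales
\[
u_t=1-\E[X_i\mid\cF_t]\in(0,1],\qquad N_t=\E[L\mid\cF_t]-\E L .
\]

Consider a step whose edge leads to member $j$. Use superscripts $c$ and $o$ for the quantities after finding it closed and open. Then $\Pb^o=\Pb^c(\,\cdot\mid X_i=X_j)$, so for every function $f$ of $X$,
\[
\E^of-\E^cf=\frac{\Cov^c(X_iX_j,f)}{1+\E^c[X_iX_j]}.
\]
Griffiths' inequalities give $0\le\Cov^c(X_iX_j,L)\le\Cov^c(X_iX_j,G)$. Lemma~\ref{lem:corr}(b), applied to $\Pb^c$, now yields
\[
0\le u^c(N^o-N^c)\le u^c-u^o .
\]
Thus the two possible next values of $(u,N)$ are the endpoints of a segment, possibly a single point, on a line $N=\text{const}-\lambda u$. We have $0\le\lambda u\le1$ throughout this segment, and the current value is the conditional mean of its endpoints.

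Along this line,
\[
\frac{d^2}{du^2}\big(u^\alpha e^{\gamma N}\big)=u^{\alpha-2}e^{\gamma N}\big((\alpha-\gamma\lambda u)^2-\alpha\big).
\]
On the segment this is nonpositive both for $(\alpha,\gamma)=(1,\frac14)$ and for $(\alpha,\gamma)=(\frac14,-\frac14)$. By Jensen's inequality, $u_te^{N_t/4}$ and $u_t^{1/4}e^{-N_t/4}$ are supermartingales.

From now on let $(u,N)$ be the final value. Since $N_0=0$ and $u\le u^{1/4}$,
\[
\E u=u_0,\qquad \E[ue^{N/4}]\le u_0,\qquad\E[ue^{-N/4}]\le u_0^{1/4}.
\]
Using $N^2\le16(e^{N/4}+e^{-N/4}-2)$, we obtain
\begin{equation}
\label{eq:uN}
\E\Big[\frac u2N^2\Big]\le8\big(u_0^{1/4}-u_0\big)\le 6\cdot4^{-1/3}<4 .
\end{equation}

At the end of the exploration, the common sentiment of $C$ is conditionally independent of the rest and has mean $\tanh g(C)=1-u$. It is negative with conditional probability $u/2\le e^{-2g(C)}$. The second claim follows, because $ye^{-2y}$ and $y^2e^{-2y}$ are at most $1/4$ for $y\ge0$.

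On the event $X_i=-1$ we have
\[
\E[L\mid O]-\E L=N-(2-u)\sum_{k\in C}w_k .
\]
Moreover, since $\cosh y\ge1+y^2/2\ge\sqrt2\,y$,
\[
\frac u2(2-u)^2\Big(\sum_{k\in C}w_k\Big)^2\le u(2-u)\,g(C)^2=\frac{g(C)^2}{\cosh^2g(C)}\le\frac12 .
\]
By \eqref{eq:uN} and Minkowski's inequality, the event $X_i=-1$ contributes at most $(2+1/\sqrt2)^2$ to $\V[\E[L\mid O]]$. The event $X_i=1$ contributes
\[
\frac{\Cov(X_i,L)^2}{2(1+\mu_i)}\le\frac{\mu_i^2}{2(1+\mu_i)}\le\frac14,
\]
by Griffiths' inequalities and Lemma~\ref{lem:corr}(a). The total is less than $8$.
\end{proof}

Because an exposure leaves a positive model, this estimate can be repeated along any poll.

\begin{theorem}
\label{thm:info}
In a positive model, let $L=\sum_iw_iX_i$ with $0\le w_i\le h_i$. Every poll satisfies
\[
\V\big[\E[L\mid T]\big]\le8r\,\E K .
\]
In particular, if $h_i=h>0$ for all $i$, the Fisher information about $\log h$ in the transcript of any fixed poll is at most $8r\,\E K$.
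\end{theorem}

\begin{proof}
Generate each answer as follows. With probability $r$ it is the true sentiment, and otherwise it is a fair coin. This gives the crossover probability $(1-r)/2=p$.

Introduce an observer who sees the transcript and which alternative occurred at each step. Whenever the first alternative occurs for an unrevealed member, the observer exposes that member in the model on the unrevealed members, using fresh randomness for the edges. This does not change the law of $(X,T)$.

Let $\cG_t$ be the observer's information after $t$ questions, and let $\cG$ be the final information. The decision to ask question $t$, and the choice of respondent, are $\cG_{t-1}$-measurable. By induction, given $\cG_t$ the unrevealed members follow a positive model with fields $g_i\ge h_i$. Lemma~\ref{lem:step} therefore gives
\[
\E\Big[\big(\E[L\mid\cG_t]-\E[L\mid\cG_{t-1}]\big)^2\,\Big|\,\cG_{t-1}\Big]\le8r\,\mathbf 1\{K\ge t\}.
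\]
Martingale increments are orthogonal, so
\begin{equation}
\label{eq:observer}
\V\big[\E[L\mid T]\big]\le\V\big[\E[L\mid\cG]\big]\le8r\,\E K .
\end{equation}
Finally, the law of $T$ given $X$ does not involve $h$. Hence the score of $T$ for the parameter $\log h$ is $\E[hM\mid T]-\E[hM]$, and we take $L=hM$.
\end{proof}

One noiseless question to an isolated member has information $h^2/\cosh^2h$, whose maximum exceeds $0.43$. So at $p=0$ only the numerical constant in Theorem~\ref{thm:info} can be improved.

To pass from information to error probability, we need the distribution of the part of $M$ that the observer has not seen.

\begin{lemma}
\label{lem:normal}
Let $n\ge2$ and $h\in(0,1]$. In a nonempty positive model with at most $n$ members and all fields at least $h$, we have $\V[M]\le n/h$ and
\[
\sup_t\Big|\Pb(M>t)-Q\Big(\frac{t-\E M}{\sqrt{\V[M]}}\Big)\Big|\le\frac{c_1\log n}{h\sqrt{\V[M]}},
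\]
where $c_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Griffiths' inequalities and Lemma~\ref{lem:corr}(a) give $h\Cov(X_i,M)\le1$, which proves the variance bound. At $z\ne0$, the generating function of the number of positive sentiments is a nonzero multiple of the partition function with every field increased by $\frac12\log z$. By the Lee--Yang theorem, its roots satisfy $|z|\le e^{-2h}$. They are thus at distance at least $1-e^{-2h}\ge h/2$ from $1$, and the Michelen--Sahasrabudhe theorem applies.
\end{proof}

We record three estimates for the case $h_i\ge h>0$. Let $\widehat M=\E[M\mid\cG]$ and $V=\V[M\mid\cG]$, and let $R$ be the number of negative members revealed to the observer. Then
\begin{equation}
\label{eq:three}
\V[\widehat M]\le\frac{8r\,\E K}{h^2},\qquad V\ge n-\widehat M-2R,\qquad\E R\le\frac{r\,\E K}{4h}.
\end{equation}
The first is \eqref{eq:observer} with $L=hM$. The second is \eqref{eq:varlow} for the unrevealed members. For the third, note that $|C|\le g(C)/h$. By Lemma~\ref{lem:step}, each question increases $R$ by an amount with conditional mean at most $r/(4h)$ and conditional second moment at most $r/(4h^2)$.

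We can now compare any poll with the best guess made without polling. The bound holds at finite $n$, so $h$ and $S$ may depend on $n$.

\begin{theorem}
\label{thm:finite}
There is an absolute constant $c$ such that the following holds. Let $n\ge2$, $h\in(0,1]$ and $S\in(-1,1)$. In a positive model with all $h_i\ge h$, every poll and detector satisfy
\[
P_e\ge\min\{\Pb(m=1),\Pb(m=-1)\}-c\,\frac{\sqrt{r\,\E K}+\log n}{h\sqrt{n(1-S)}} .
\]
\end{theorem}

\begin{proof}
Put $s=nS$, $\ell=n-s$ and $\eta=(\sqrt{r\E K}+\log n)/(h\sqrt\ell)$. We may assume $\eta\le1/2$, which forces $\ell\ge1$. Let $q=\Pb(m=1\mid\cG)$. Since $\hat m$ is $\cG$-measurable, $P_e\ge\E\min\{q,1-q\}$. Therefore
\[
\Pb(m=1)-P_e\le\E(2q-1)_+,\qquad\Pb(m=-1)-P_e\le\E(1-2q)_+ .
\]

Let $\Delta=|\widehat M-\E M|$. By \eqref{eq:three}, $\E\Delta\le3\eta\sqrt\ell$ and $\Pb(R>\ell/8)\le2\eta^2\le\eta$. On the event $\{\widehat M\le s+\ell/2,\ R\le\ell/8\}$ we have $V\ge\ell/4$. Since $|Q'|\le1/2$, Lemma~\ref{lem:normal} shows that on this event
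\[
2q-1\le\frac{2(\widehat M-s)_+}{\sqrt\ell}+4c_1\eta,\qquad
1-2q\le\frac{2(s-\widehat M)_+}{\sqrt\ell}+4c_1\eta .
\]

Suppose $\E M\le s$. Then $(\widehat M-s)_+\le\Delta$, and $\Pb(\widehat M>s+\ell/2)\le2\E\Delta/\ell\le6\eta$. Hence $\E(2q-1)_+\le(13+4c_1)\eta$.

Suppose $\E M>s$. Then $(s-\widehat M)_+\le\Delta$. When $\widehat M>s+\ell/2$, Markov's inequality for $n-M$ gives $1-q\le(n-\widehat M)/\ell<1/2$, so $(1-2q)_+=0$. Hence $\E(1-2q)_+\le(7+4c_1)\eta$.
\end{proof}

For a toss-up we obtain an explicit bound of the same form as the formulas in \cite{TN17}. It remains informative when the error is small. For a polling fraction $\delta$, define
\begin{equation}
\label{eq:kappa}
\kappa=\frac{\delta}{h^2(1-S)} .
\end{equation}

\begin{theorem}
\label{thm:arccot}
Fix $p$, $h\in(0,1]$, $S\in(-1,1)$ and $\delta>0$ with $r\delta\le h(1-S)$. For every toss-up sequence of positive models with all $h_i\ge h$, every sequence of polls with $K\le\delta n$, and all detectors,
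\[
\liminf_{n\to\infty}P_e\ge\frac1\pi\arccot\big(20\sqrt{r\kappa}\big).
\]
\end{theorem}

\begin{proof}
Pass to a subsequence along which $P_e$ tends to its lower limit. Since $\V[M]\le n/h$, the toss-up condition and Chebyshev's inequality give $\E M=nS+O(\sqrt n)$. By \eqref{eq:varlow}, along a further subsequence $\V[M]/n\to\sigma^2\in[1-S,1/h]$. Lemma~\ref{lem:normal} and the toss-up condition now imply
\begin{equation}
\label{eq:clt}
\E M=nS+o(\sqrt n),\qquad\frac{M-nS}{\sqrt n}\xrightarrow{d}N(0,\sigma^2).
\end{equation}

Put $v=(1-S)/2$, $\tau=8r\delta/h^2$ and $z=\sqrt{r\kappa}$, so that $\tau/v=16z^2$. The moment bounds following \eqref{eq:three} show that $R$ is at most $r\delta n/(4h)$ plus a centered random variable of variance $O(n)$. As $r\delta\le h(1-S)$, it follows from \eqref{eq:three} that $V/n\ge v-o(1)$ in probability. Also $V/n\le1/h$ by Lemma~\ref{lem:normal}.

Along a further subsequence, the pair $((\widehat M-nS)/\sqrt n,\,V/n)$ therefore converges in distribution to a pair $(A,D)$ with $\E A^2\le\tau$ and $D\ge v$. Apply Lemma~\ref{lem:normal} conditionally on $\cG$. With a standard normal $\zeta$ independent of $(A,D)$, we get
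\[
W:=A+\sqrt D\,\zeta\sim N(0,\sigma^2),\qquad
\lim P_e\ge\varepsilon:=\E\,Q\big(|A|/\sqrt D\big).
\]
Note that $\varepsilon=\Pb(\sgn W\ne\sgn A)$, where $\sgn 0=1$.

\emph{Case 1: $\sigma^2\le25\tau$.} Realize $W$ as $B+\sqrt v\,\zeta_2$, where $B=A+\sqrt{D-v}\,\zeta_1$ and $\zeta_1,\zeta_2$ are standard normals independent of each other and of $(A,D)$. Dividing characteristic functions shows that $B\sim N(0,\sigma^2-v)$. Given $(A,B)$, every guess of $\sgn W$ errs with probability at least $Q(|B|/\sqrt v)$. By \eqref{eq:arccot},
\[
\varepsilon\ge\frac1\pi\arccot\sqrt{\frac{\sigma^2-v}{v}}\ge\frac1\pi\arccot(20z).
\]

\emph{Case 2: $\sigma^2>25\tau$ and $z\ge1/4$.} If $|W|>\sigma$ and $|A|<\sigma/2$, then $\sqrt D|\zeta|>|A|$. Hence
\[
\varepsilon=\tfrac12\Pb\big(\sqrt D|\zeta|>|A|\big)\ge\tfrac12\Big(2Q(1)-\frac{4\tau}{\sigma^2}\Big)>0.075>\frac1{5\pi}\ge\frac1\pi\arccot(20z).
\]

\emph{Case 3: $z<1/4$.} Here $\varepsilon\ge\frac12-\E|A|/\sqrt{2\pi v}\ge\frac12-1.6z$. By concavity, $\arctan(20z)\ge4z\arctan5\ge1.7\pi z$. Thus $\frac1\pi\arccot(20z)\le\frac12-1.7z\le\varepsilon$.
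\end{proof}

So far the pollster has known the influence. If it does not, even a few questions are useful, because they help to locate $h$. Let all fields equal $h$, and write $P_e(h)$ for the error. For $S\in(0,1)$, each network has a unique $h_0>0$ at which $\E M=nS$. We average the error over influences within a factor of two of $h_0$.

\begin{theorem}
\label{thm:unknown}
Fix $p$, $S\in(0,1)$ and $k\ge1/r$. Take a sequence of networks with nonnegative couplings such that $h_0\sqrt n\to\infty$. If the polls ask at most $k$ questions, and neither the polls nor the detectors depend on $h$, then
\[
\liminf_{n\to\infty}\int_{h_0/2}^{2h_0}P_e(h)\,\frac{dh}h\ge\frac1{5\sqrt{rk}} .
\]
\end{theorem}

\begin{proof}
Let $\mu(h)=\E_hM$ and $\ell=n(1-S)$. By \eqref{eq:varlow}, $\mu'\ge n-\mu$, and so $|\mu(h)-nS|\ge\ell(1-e^{-|h-h_0|})$. For $h\ne h_0$, the Chernoff bound gives
\begin{align*}
\Pb_h\big(m\ne\sgn(h-h_0)\big)&\le\E_he^{(h_0-h)(M-nS)}
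=\exp\int_h^{h_0}(\mu(y)-nS)\,dy\\
&\le\exp\Big(-\ell\int_0^{|h-h_0|}(1-e^{-y})\,dy\Big).
\end{align*}
At $h=h_0e^t$ this tends to $0$ for each fixed $t\ne0$. By dominated convergence, we may replace $m$ by $\sgn t$ in the integral.

Let $f(t)=\Pb_{h_0e^t}(\hat m=1)$ and $\Lambda=\sqrt{8rk}$. By the Cauchy--Schwarz inequality and Theorem~\ref{thm:info},
\[
|f'|=\big|\Cov(\mathbf 1\{\hat m=1\},\E[hM\mid T])\big|\le\Lambda\sqrt{f(1-f)} .
\]
Hence $\arcsin(2f-1)$ is $\Lambda$-Lipschitz, and $f(t)-f(-t)\le\sin(\Lambda t)$ for $0\le t\le\pi/(2\Lambda)$. Since $\pi/(2\Lambda)<\log2$,
\[
\int_0^{\log2}\big(1-f(t)+f(-t)\big)\,dt\ge\int_0^{\pi/(2\Lambda)}(1-\sin\Lambda t)\,dt=\frac{\pi/2-1}{\sqrt{8rk}}\ge\frac1{5\sqrt{rk}} .\qedhere
\]
\end{proof}

\section{Network Examples}
\label{sec:examples}

The first three examples test the dependence of our bounds on $h$, on $\delta$ and on $k$. The last shows that the couplings must be nonnegative.

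\subsection{Unions of cliques}

A tightly knit group of about $1/h$ members is large, yet the influence does not settle its sentiment. Questioning one member in each such group is an efficient design.

\begin{proposition}
\label{prop:cliques}
Fix $p$, $S\in(0,1)$, $0<h\le S$ and $0<\delta\le h(1-S)$. There is a toss-up sequence of disjoint unions of cliques, with uniform influence $h$ and one fixed coupling $J$ on all edges, on which a nonadaptive poll with $K\le\delta n$ achieves
\[
\lim_{n\to\infty}P_e\le\frac1\pi\arccot\left(\frac{rS}7\sqrt{\frac{\kappa}{1+(1-r^2)\kappa}}\right).
\]
\end{proposition}

\begin{proof}
Let $b=\lfloor S/h\rfloor$, $t=\tanh(hb)$, $t_1=\tanh h$ and $w=1-t^2$. Then $S/2\le hb\le S$, $t_1\le t<S$ and $w\ge1/\cosh^21>0.41$. Define $\gamma$ by
\begin{equation}
\label{eq:gamma}
\delta b(1-t)+\gamma(1-t_1)=1-S .
\end{equation}
We have $\gamma>0$ because $\delta b\le S(1-S)$. We have $\delta b+\gamma<1$ because $(\delta b+\gamma)(1-t)\le1-S<1-t$.

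Take $\lfloor\delta n\rfloor$ small cliques of size $b$, $\lfloor\gamma n\rfloor$ isolated members, and one large clique on the remaining $n'$ members. For any fixed $J>0$, the large clique fails to be entirely positive with probability at most
\[
\sum_{j=1}^{n'}\binom{n'}je^{-2Jj(n'-j)-2hj}\to0 .
\]
Question one member of each small clique. Let $\Sigma$ be the sum of the answers minus its mean, and put $\hat m=\sgn\Sigma$.

First take $J=\infty$, so that each small clique is unanimous with mean $t$. By \eqref{eq:gamma} and the central limit theorem, $(M-nS,\Sigma)/\sqrt n$ converges to a centered Gaussian pair with covariance matrix
\[
\begin{pmatrix}\delta b^2w+\gamma(1-t_1^2)&\delta rbw\\ \delta rbw&\delta(1-r^2t^2)\end{pmatrix}.
\]
The sequence is therefore a toss-up. By \eqref{eq:arccot}, $P_e\to\frac1\pi\arccot a$, where $a>0$ and
\[
a^2=\frac{\delta r^2b^2w^2}{\delta b^2w(1-r^2)+\gamma(1-t_1^2)(1-r^2t^2)} .
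\]
Equation \eqref{eq:gamma} gives $\gamma(1-t_1^2)\le2(1-S)$. Put $x=\delta b^2w/(1-S)$, so that $x>S^2\kappa/10$. Then
\[
a^2\ge\frac{r^2wx}{(1-r^2)x+2}>\frac{0.41\,r^2S^2\kappa}{(1-r^2)S^2\kappa+20}>\frac{r^2S^2\kappa}{49\,(1+(1-r^2)\kappa)} .
\]

For finite $J$ the small cliques are still independent and identically distributed. Replace $t$ in \eqref{eq:gamma} by the mean of one of their members. The same central limit argument applies, and $\gamma$ and the covariance matrix tend to the values above as $J\to\infty$. The strict inequality thus holds for a sufficiently large fixed $J$.
\end{proof}

In the range of Proposition~\ref{prop:cliques}, write the infimum of the limiting error, over all toss-up networks with influence $h$ and all polls with $K\le\delta n$, as $\frac1\pi\arccot(c_*\sqrt\kappa)$. Together with Theorem~\ref{thm:arccot}, we have shown that
\[
\frac S7\le c_*\le20\quad\text{if }p=0,\qquad\qquad
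\frac{rS}{10}\le c_*\le20\sqrt r\quad\text{if }\kappa\le1 .
\]

The restriction on $\delta$ in Theorem~\ref{thm:arccot} also has the right order in $h$ when $p=0$. Setting $\gamma=0$ in \eqref{eq:gamma} gives $\delta<9h(1-S)/S$. The poll then reaches every small clique and there are no isolated members, so its limiting error tends to $0$ as $J\to\infty$.

\subsection{Uniform polling on an arbitrary network}

The random poll of \cite{TN17}, followed by a centered count, has the optimal order in $\delta$ on every toss-up network.

\begin{proposition}
\label{prop:uniform}
Fix $p$, $h\in(0,1]$, $S\in(-1,1)$ and $\delta\in(0,1)$. Take a toss-up sequence of positive models with all $h_i\ge h$ and $\V[M]/n\to\sigma^2$. Poll each member independently with probability $\delta$, and let $\hat m=\sgn\sum(Y_i-rS)$, where the sum is over the answers $Y_i$. With $d=1-r^2S^2-\delta r^2(1-S^2)$,
\[
\lim_{n\to\infty}P_e=\frac1\pi\arccot\big(r\sigma\sqrt{\delta/d}\big)\le\frac1\pi\arccot\big(r\sqrt{\delta(1-S)}\big).
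\]
\end{proposition}

\begin{proof}
Given $X$, the members make independent bounded contributions to the sum, with means $\delta r(X_i-S)$. Their average conditional variance tends in probability to $\delta d$, because $M/n\to S$. By \eqref{eq:clt} and the conditional central limit theorem, $M-nS$ and the sum, both divided by $\sqrt n$, converge jointly to $(W,\ \delta rW+\sqrt{\delta d}\,\zeta)$. Here $W\sim N(0,\sigma^2)$ and $\zeta$ is an independent standard normal. Now use \eqref{eq:arccot}, $0<d\le1$ and $\sigma^2\ge1-S$.
\end{proof}

Letting $\delta\to1$ recovers the formula of \cite[Cor.~2(b)]{TN17}. For fixed $h$, $S$ and $p$, Proposition~\ref{prop:uniform} and Theorem~\ref{thm:arccot} show that the best limiting advantage $\frac12-P_e$ is of order $\sqrt\delta$ as $\delta\to0$ on every such network.

\subsection{Empty graph with unknown influence}

On the Empty graph, $\tanh h_0=S$. Question $k$ distinct members and compare their average answer with $rS$. For $h\ne h_0$, Hoeffding's inequality gives
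\[
\limsup_{n\to\infty}P_e(h)\le\exp\big(-kr^2(\tanh h-S)^2/2\big).
\]
On $[h_0/2,2h_0]$, the quantity $|\tanh h-S|$ is at least a positive multiple of $|\log(h/h_0)|$. The integral in Theorem~\ref{thm:unknown} is therefore asymptotically at most $C_S/(r\sqrt k)$, where $C_S$ depends only on $S$. For fixed $S$ and $p$, no network and poll covered by that theorem can improve on this by more than a constant factor.

\subsection{One antagonistic edge}

Let $\tanh\theta=S\in(0,1)$ and $p=0$. Take two cliques of sizes $a=\lfloor n^{1/2}\rfloor$ and $b=\lfloor n^{1/4}\rfloor$, with coupling $n$ inside each. Join them by one edge of coupling $-\theta b$, and leave all other members isolated.

Under a fixed uniform influence $h>0$, both cliques are unanimous except with probability at most $2^ne^{-2n+2\theta b}\to0$. Their sentiments $(x,y)$ then have weight $\exp(hax+hby-\theta bxy)$. For $h\ne\theta$, it follows that $x=1$ and $y=\sgn(h-\theta)=m$ with probability tending to one. Also $h_0\to\theta$.

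A single question to the smaller clique thus makes the integral in Theorem~\ref{thm:unknown} tend to $0$. That theorem fails once one negative coupling of unrestricted size is allowed.

\section{Conclusion}
\label{sec:conclusion}

Under a positive external influence $h$, an adaptive poll of any ferromagnetic network gains a bounded amount of information about $\log h$ per question. This limits every possible improvement of the partial observation scheme of \cite{TN17}. For a toss-up at a fixed threshold $S\in(0,1)$ and small $h$, a polling fraction of order $h^2$ is necessary for a constant advantage, and unions of cliques show that this order suffices.

Three points remain open. The best constant in Theorem~\ref{thm:info} lies between $0.43$ and $8$. With noisy answers, our bounds differ in their dependence on $p$, and they do not match when $\kappa$ is large. In particular, we do not know whether the factor $1-2p$ in Theorem~\ref{thm:info} can be replaced by a constant times $(1-2p)^2$.

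\end{document}
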